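# What Transitivity Is Worth in Cost-Aware Best-LLM Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the selection of a large language model (LLM) from pairwise judgments, we study dueling bandits in which a duel between arms $i$ and $j$ costs $c_i+c_j$. Gharat, Karamchandani and Nair found the optimal asymptotic cost of identifying a Condorcet winner in this model. We determine how far the worst-case cost falls if the learner may assume stochastic transitivity and return any arm that no other beats by more than $\epsilon$. Let $\lambda$ be the ratio of the largest cost to the mean cost, and measure cost in units of $\epsilon^{-2}\log(1/\delta)\sum_i c_i$ as the error probability $\delta$ tends to zero. The optimal cost is $\Theta(\lambda)$ under a Condorcet winner or weak transitivity, and $\Theta(1)$ under strong transitivity. Under moderate transitivity it is $O(\log\lambda/\log\log\lambda)$, and we prove a matching lower bound for Zipf costs. For every other cost vector, we determine it up to powers of $\log\log\lambda$. The upper bound rests on an inequality of Caccetta–Häggkvist type for directed cycles.

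## 1 Introduction

Dueling bandits model learning from noisy pairwise preferences. LLM evaluation is a natural application: two models answer a prompt, and a judge picks the better response. Both responses must be paid for, and prices vary widely across models.

Gharat, Karamchandani and Nair [1] formalized this by charging $c_i+c_j$ for each duel between arms $i$ and $j$. Assuming only a Condorcet winner, they gave the optimal asymptotic cost in closed form. They also tested stronger assumptions on seven empirical preference matrices. Strong stochastic transitivity held for none, its relaxed form for three, and moderate stochastic transitivity for their text-to-text matrix.

We ask how much these assumptions can save. When costs are equal, they all give the same worst-case order as $\delta\to0$. Unequal costs change this. If the best model is expensive, a learner that assumes only a Condorcet winner may have to duel it against every cheap rival. With transitivity, it can duel the expensive model against a few cheap ones and settle the rest through cheap duels. The question is whether this brings the total down to the order of $\sum_i c_i$, as with scalar rewards. Under moderate transitivity it does not, and we find the order of the remaining loss.

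**Related Literature:** The closest work is [1], which treats exact identification without transitivity. For equal costs, that problem is studied in [2] and, non-asymptotically, in [3]. Unequal costs with scalar rewards appear in [4].

Approximate maximum selection under transitivity has been studied for equal costs. Yue and Joachims [5] introduced relaxed transitivity. Falahatgar et al. showed that linearly many duels suffice under strong [6] and under moderate [7] transitivity, while weak transitivity needs quadratically many at fixed confidence [7]. Our lower bound shows that the agreement between the strong and moderate cases does not survive unequal costs. Degenne and Koolen [8] give a variational formula for the complexity of problems with several correct answers, which leaves its size in our setting undetermined. Noiseless priced comparisons and their certificates were studied in [9, 10].

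Our algorithm uses the explore-then-verify scheme of Karnin [2], and our scans with an incumbent arm adapt the sequential elimination of [6, 7]. Lemma 1 is related to the Caccetta–Häggkvist conjecture [11]. For equal degrees it follows from Chvátal and Szemerédi [12], and a different non-uniform bound is in [13]. Its proof grows balls in a smallest counterexample, a device also used in [14].

**Summary of contributions and paper outline:** Section 2 defines the problem and states the main theorem. Section 3 gives the lower bounds. Section 4 gives the algorithm, whose main ingredient is a cheap certificate for every moderately transitive matrix. Section 5 evaluates the bounds for Zipf costs. The remaining proofs are in Appendix A.

## 2 Problem Formulation

There are $L\ge2$ arms with known costs $c_i>0$. A duel between $i$ and $j$ costs $c_i+c_j$, and $i$ wins it with unknown probability $p_{i,j}=1-p_{j,i}$, independently of the past. Write $\mathbb P=[[p_{i,j}]]$ and $\Delta_{i,j}=p_{i,j}-1/2$, with $\Delta_{i,i}=0$.

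Let CW be the class of matrices with a Condorcet winner, that is, an arm $a^*$ with $\Delta_{a^*,j}>0$ for all $j\ne a^*$. As in [1], we define subclasses by what they require whenever $\Delta_{i,j},\Delta_{j,k}>0$:

- weak stochastic transitivity (WST): $\Delta_{i,k}>0$;
- moderate stochastic transitivity (MST): $\Delta_{i,k}\ge\min(\Delta_{i,j},\Delta_{j,k})$;
- $\gamma$-relaxed stochastic transitivity ($\gamma$-RST), for $0<\gamma\le1$: $\Delta_{i,k}\ge\gamma\max(\Delta_{i,j},\Delta_{j,k})$.

Strong stochastic transitivity (SST) is the case $\gamma=1$. Thus $\mathrm{SST}\subseteq\mathrm{MST}\subseteq\mathrm{WST}\subseteq\mathrm{CW}$.

Fix $0<\epsilon\le1/8$. An arm $f$ is *good* if $\Delta_{j,f}\le\epsilon$ for all $j$. An algorithm is *$(\epsilon,\delta)$-probably correct (PC) on a class $\mathcal M$* if, for every $\mathbb P\in\mathcal M$, it stops and returns an arm that is not good with probability at most $\delta$. Let $J$ be its total cost, and put $C=\sum_ic_i$. The *overhead* of $\mathcal M$ is

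$$R_{\mathcal M}=\limsup_{\delta\to0}\ \inf_{(\epsilon,\delta)\text{-PC on }\mathcal M}\ \sup_{\mathbb P\in\mathcal M}\ \frac{\mathbb E[J]}{C\epsilon^{-2}\log(1/\delta)} .$$

Let $\bar c=C/L$, $\lambda=c_{\max}/\bar c$ and $M=\lfloor\log_2\lambda\rfloor+2$. Divide the arms into *cost bands*. Band 1 contains the arms with $c_i<2\bar c$, and band $h\ge2$ those with $2^{h-1}\bar c\le c_i<2^h\bar c$. Let $\pi_h$ be the fraction of $C$ in band $h$, and define

$$H=\Big(\sum_h\sqrt{\pi_h}\Big)^2\in[1,M].$$

This is the exponential of the Rényi entropy of order $1/2$ of $\pi$. All implied constants in this paper are absolute.

**Theorem 1.** *For every cost vector, the following hold.*

*(a) $R_{\rm CW}$ and $R_{\rm WST}$ are $\Theta(\lambda)$, and $R_{\gamma\text{-RST}}=\Theta\big(C^{-1}\sum_i\min(c_{\max},c_i/\gamma^2)\big)$. In particular, $R_{\rm SST}=\Theta(1)$.*

*(b) $\Omega(H/\log^2M)\le R_{\rm MST}\le O(H\log^2M)$.*

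*(c) $R_{\rm MST}=O(M/\log M)$. This order is attained by $c_i=\min(\kappa,L/i)$ for every $1\le\kappa\le L$.*

The lower bounds hold at finite $\delta$, on matrices that do not depend on $\delta$. Their proofs also apply when the returned arm $f$ need only satisfy $\Delta_{a^*,f}\le\epsilon$.

## 3 Lower Bound

Let $d$ be the Bernoulli KL divergence. For an instance $\nu$, consisting of the costs and $\mathbb P$, the optimal constant of [1] is

$$c^*(\nu)=\sum_{y\ne a^*}\ \min_{j:\,p_{y,j}<1/2}\frac{c_y+c_j}{d(p_{y,j},1/2)} .$$

We first note that MST alone does not improve it.

**Proposition 1.** *Suppose an algorithm returns an arm other than $a^*$ with probability at most $\delta$ on every MST matrix. Then $\mathbb E[J]\ge c^*(\nu)\log(1/4\delta)$ on every MST matrix.*

The next bound allows the tolerance $\epsilon$.

**Proposition 2.** *For every $\gamma$, there is an SST matrix on which each algorithm that is $(\epsilon,\delta)$-PC on $\gamma$-RST, with $\delta\le1/256$, has*

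$$\mathbb E[J]=\Omega\Big(\epsilon^{-2}\log(1/\delta)\sum_i\min(c_{\max},c_i/\gamma^2)\Big).$$

Taking $\gamma^2\le c_{\min}/c_{\max}$ gives $\Omega(\lambda)$ for WST and CW. The matrix in the proof then has $c^*(\nu)=\Theta(\lambda C/\epsilon^2)$. On this instance, neither the tolerance nor MST alone improves the order obtained in [1]. By Theorem 1(c), the two together reduce $\lambda$ to $O(\log\lambda/\log\log\lambda)$.

Our main lower bound limits any further improvement. Write $c(G)=\sum_{i\in G}c_i$.

**Theorem 2.** *Let $G_0,\dots,G_m$ be disjoint nonempty sets of arms, with $m\ge1$, and let $w_0,\dots,w_{m-1}>0$ sum to one. Suppose $c_j\ge c_y/w_k^2$ whenever $y\in G_k$ and $j\in G_{k+1}\cup\dots\cup G_m$. Then there is an MST matrix on which each algorithm that is $(\epsilon,\delta)$-PC on MST, with $\delta\le(4m)^{-4}$, has*

$$\mathbb E[J]\ \ge\ \frac{\log(1/\delta)}{300\,\epsilon^2}\ \min_{k<m}\frac{c(G_k)}{w_k^2}.$$

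In the construction, successively more expensive groups beat a common set of weak arms by slowly increasing margins. To return an arm of $G_{k+1}$, the learner must rule out every arm of $G_k$ as a much stronger rival. For each, it must either resolve a difference of order $w_k\epsilon$ or pay for expensive opponents.

## 4 Algorithm

The algorithm estimates the matrix, finds a cheap set of measurements that would establish that some arm is good, and then takes those measurements. We rescale gaps to $D_{i,j}=3\Delta_{i,j}/\epsilon$, so that $f$ is good exactly when $D_{y,f}\le3$ for all $y$.

### 4.1 Sampling Rule

**Definition 1.** A *certificate* for $\mathbb P\in\mathcal M$ is a list of pairs $\{i,j\}$ with tolerances $\xi_{i,j}\in(0,1]$. Its *price* is $\sum(c_i+c_j)/\xi_{i,j}^2$. It *proves* a statement about $D'$ if the statement holds for every $\mathbb P'\in\mathcal M$ with $|D'_{i,j}-D_{i,j}|<\xi_{i,j}$ on all listed pairs.

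A pair listed twice keeps its smaller tolerance, and pairs $\{i,i\}$ are ignored.

**Proposition 3.** *For $\mathcal M=\mathrm{CW}$, every matrix has a certificate with tolerances $1$ and price at most $2\lambda C$ that proves some arm good. For $\mathcal M=\gamma\text{-RST}$, the same holds with tolerances at least $\gamma$ and price $O(\sum_i\min(c_{\max},c_i/\gamma^2))$.*

**Theorem 3.** *For $\mathcal M=\mathrm{MST}$, every matrix has a certificate that proves some arm good, with tolerances $\Omega(M^{-2})$ and price*

$$O\big(C\min\{M/\log M,\ H\log^2M\}\big).$$

A scan through the cost bands with rising thresholds gives only $O(CM^2)$ (Lemma 4). To do better, we use *witnesses*. If a candidate $x$ beats an arm $v$ by more than $y$ does, then MST limits the margin by which $y$ can beat $x$.

Suppose that every candidate had many rivals for which no cheap witness shows a clear difference. Moving repeatedly from a candidate to such a rival would produce a short cycle. Each arm on this cycle would inherit most of its predecessor's margin over the cheapest arm on the cycle, which would therefore beat itself. The following lemma supplies the short cycle, at all scales of precision at once.

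**Lemma 1.** *Every loopless digraph on $s$ vertices with all out-degrees positive has a directed cycle whose out-degrees sum to at most $6s$. Cycles of length two are allowed.*

Witnesses must themselves be dueled against the candidate, so the proof of Theorem 3 also has to keep their number small.

### 4.2 Stopping and Decision Rule

Suppose every matrix in $\mathcal M$ has a certificate that proves some arm good, with price at most $\Pi$ and tolerances at least $\xi$.

**Algorithm 1.** For $r=1,2,\dots$, using fresh duels in every step:

1. Duel every pair $\lceil288(\epsilon\xi)^{-2}\ln(4L^2)\rceil$ times.
2. Choose $\tilde{\mathbb P}\in\mathcal M$ whose rescaled gaps $\tilde D$ are within $\xi/8$ of the estimates. If there is none, go to the next round.
3. Take such a certificate for $\tilde{\mathbb P}$, proving that an arm $f$ is good. Duel each listed pair $\lceil72(\epsilon\xi_{i,j})^{-2}\ln(2^{r+1}L^2/\delta)\rceil$ times.
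4. If each new estimate is within $\xi_{i,j}/2$ of $\tilde D_{i,j}$, return $f$.

**Theorem 4.** *Algorithm 1 is $(\epsilon,\delta)$-PC on $\mathcal M$, and on every matrix in $\mathcal M$,*

$$\mathbb E[J]=O\big(\epsilon^{-2}\,\Pi\log(L/\delta)+(\epsilon\xi)^{-2}LC\log L\big).$$

Hence $R_{\mathcal M}=O(\Pi/C)$. With Proposition 3 and Theorem 3, this gives all the upper bounds in Theorem 1.

## 5 A Synthetic Instance

We now prove the lower bound in Theorem 1(c). Let $c_i=\min(\kappa,L/i)$. Then $L\le C\le L(1+\ln\kappa)$ and $\lambda\le\kappa$. If $\kappa<2^{10}$, the bound $R_{\rm MST}\ge R_{\rm SST}=\Omega(1)$ suffices.

Otherwise, let $m\ge2$ be the largest integer with $m^{4m+2}\le\kappa$. Take $w_k=1/m$ and

$$G_k=\{i:\ m^{4k}\le L/i<m^{4k+2}\},\qquad 0\le k\le m.$$

Costs in different groups differ by a factor of at least $m^2$. With $n=L/m^{4k}\ge m^2$,

$$c(G_k)=\sum_{n/m^2<i\le n}\frac Li\ \ge\ L\ln\frac{n}{n/m^2+1}\ \ge\ L\ln m .$$

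Since $\ln\kappa=O(m\log m)$, Theorem 2 gives $R_{\rm MST}=\Omega(m)=\Omega(M/\log M)$.

For the Zipf costs $c_i=1/i$, the optimal worst-case costs are therefore as follows.

| Assumption | Coefficient of $\epsilon^{-2}\log(1/\delta)$ |
|---|---|
| CW or WST | $\Theta(L)$ |
| MST | $\Theta(\log^2L/\log\log L)$ |
| SST | $\Theta(\log L)$ |

## 6 Conclusion

Unequal query costs separate transitivity assumptions whose worst-case asymptotic costs otherwise have the same order. When an $\epsilon$-tolerance is allowed, moderate transitivity reduces the overhead from $\lambda$ to $\log\lambda/\log\log\lambda$, and in general no further.

The upper bounds concern small $\delta$. Their constants are large, and we make no claim about running time. It remains open whether the same overhead is attainable at constant confidence, and whether the powers of $\log M$ in Theorem 1(b) can be replaced by an exact expression.

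## A Missing Proofs of Lemmas and Theorems

### A.1 Lower Bound

We may assume $\mathbb E[J]<\infty$, so the algorithm stops almost surely. Let $N_{i,j}$ be the number of duels between $i$ and $j$.

**Proof of Proposition 1.** Fix $y\ne a^*$ and a small $\zeta>0$. Replace $\Delta_{y,j}$ by $\Delta'_{y,j}=\max(\Delta_{y,j},\zeta)$ for all $j\ne y$, making $y$ the winner. Only triples $(y,j,k)$ need checking for MST. The condition is immediate if $\Delta'_{y,j}=\zeta$, and is inherited from $\mathbb P$ otherwise.

For an algorithm that errs with probability at most $\delta$ on two matrices with different winners, the standard change of measure [1, Appendix A.1] gives $\sum_{i<j}\mathbb E[N_{i,j}]\,d(p_{i,j},p'_{i,j})\ge\log(1/4\delta)$. Letting $\zeta\to0$,

$$\sum_{j:\,p_{y,j}<1/2}\mathbb E[N_{y,j}]\,d(p_{y,j},1/2)\ge\log(1/4\delta).$$

These pairs therefore cost at least $\log(1/4\delta)$ times the $y$-th term of $c^*(\nu)$. The sets of pairs for different $y$ are disjoint. ∎

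When several arms are good, we need a change of measure restricted to an event.

**Lemma 2.** *Let $\mathbb P,\mathbb P'$ have entries in $[1/4,3/4]$, and put $I=6\sum_{i<j}N_{i,j}(\Delta_{i,j}-\Delta'_{i,j})^2$. Let $F$ be the event that the algorithm stops with its output in a given set. If $\Pr'(F)\le\delta$, then*

$$\mathbb E[I\,\mathbf 1_F]\ge\tfrac12\log(1/\delta)\,\big(\Pr(F)-\delta^{1/4}\big).$$

**Proof.** Let $\Lambda_t$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$ after $t$ duels, and let $I_t$ be the value of $I$ at that time. Under $\mathbb P'$, each factor of $\Lambda_t$ has conditional second moment $1+(p-p')^2/(p'(1-p'))\le e^{6(p-p')^2}$. So $\Lambda_t^2e^{-I_t}$ is a nonnegative supermartingale.

Put $a=\frac12\log(1/\delta)$ and $F_0=F\cap\{I\le a\}$. At the stopping time $\tau$, Cauchy–Schwarz and optional stopping give $\Pr(F_0)=\mathbb E'[\Lambda_\tau\mathbf 1_{F_0}]\le(\delta e^a)^{1/2}=\delta^{1/4}$. On $F\setminus F_0$ we have $I>a$. ∎

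**Proof of Proposition 2.** Let $c_1=c_{\max}$ and $\tilde c_i=\min(c_{\max},c_i/\gamma^2)$. Rank arm 1 first and the others arbitrarily. Arm 1 beats each arm by $2\epsilon$, and all other gaps are $2\gamma\epsilon$ in favor of the higher-ranked arm. This matrix is SST, and only arm 1 is good.

For $y\ne1$, form an alternative by moving $y$ to the top, where it beats arm 1 by $2\epsilon$ and all others by $2\gamma\epsilon$. For $y=1$, move arm 1 to the bottom, where it loses to each arm by $2\epsilon$. Each alternative is totally ordered with gaps in $[2\gamma\epsilon,2\epsilon]$, so it is $\gamma$-RST. Arm 1 is good in none of them.

Let $I_y$ be the corresponding quantity in Lemma 2. For $y\ne1$,

$$\tilde c_yI_y\le96\epsilon^2\Big(c_1N_{y,1}+c_y\sum_{j\ne1}N_{y,j}\Big),$$

and the right sides sum to at most $96\epsilon^2J$. Also $\tilde c_1I_1\le96\epsilon^2J$. Thus $\sum_y\tilde c_yI_y\le192\epsilon^2J$. Apply Lemma 2 to the event that arm 1 is returned, which has probability at least $1-\delta$. ∎

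**Proof of Theorem 2.** Let $B\supseteq G_0$ be the complement of $G_1\cup\dots\cup G_m$. Put $t_k=2\epsilon(w_0+\dots+w_{k-1})$ and $\zeta=2\epsilon\min_kw_k$. Rank the arms as $G_m\succ\dots\succ G_1\succ B$, arbitrarily within each set. For $k\ge1$, arms of $G_k$ beat arms of $B$ by $t_k$. Every other gap is $\zeta$ in favor of the higher-ranked arm.

All gaps are at least $\zeta$, and no chain $i\succ j\succ l$ has both consecutive gaps above $\zeta$. So the matrix is MST. As $t_m=2\epsilon$, no arm of $B$ is good. If $F_k$ is the event that the output lies in $G_{k+1}$, then $\sum_{k<m}\Pr(F_k)\ge1-\delta$.

For $k<m$ and $y\in G_k$, form an alternative by moving $y$ to the top and setting, for $j\ne y$,

$$\Delta'_{y,j}=\begin{cases}2\epsilon,&j\in G_{k+1},\\ t_{k+1},&j\in B,\\ \zeta,&\text{otherwise.}\end{cases}$$

If a chain $y\succ j\succ l$ has both consecutive gaps above $\zeta$, then $j\in G_{k+1}$ and $l\in B$. In that case $\Delta'_{y,l}=t_{k+1}=\Delta'_{j,l}$. So the alternative is MST, and no arm of $G_{k+1}$ is good in it.

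Let $G_{>k}=G_{k+1}\cup\dots\cup G_m$. The gap of $\{y,j\}$ changes by at most $4\epsilon$ if $j\in G_{>k}$, and by at most $4\epsilon w_k$ otherwise. By the hypothesis on costs,

$$I_y\le\frac{96\epsilon^2w_k^2}{c_y}J_y,\qquad\text{where}\quad J_y=\sum_{j\notin G_{>k}}c_yN_{y,j}+\sum_{j\in G_{>k}}c_jN_{y,j}.$$

Since $\sum_{y\in G_k}J_y\le J$, Lemma 2 gives

$$\mathbb E[J\,\mathbf 1_{F_k}]\ge\frac{c(G_k)}{w_k^2}\cdot\frac{\log(1/\delta)}{192\epsilon^2}\,\big(\Pr(F_k)-\delta^{1/4}\big)_+ .$$

Sum over the disjoint events $F_k$, and use $1-\delta-m\delta^{1/4}\ge0.74$. ∎

**Proof of the lower bound in Theorem 1(b).** Let $q=1+\lceil3\log_2M\rceil$. If $\sqrt H<4q$, use $R_{\rm MST}=\Omega(1)$.

Otherwise, discard the bands with $\pi_h<M^{-2}$. They contribute at most $1$ to $\sqrt H$. Among the remaining bands, those in some residue class modulo $q$ contribute at least $(\sqrt H-1)/q$. Call them $G_0,\dots,G_m$ in increasing order of cost. Then

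$$S:=\sum_{k<m}\sqrt{c(G_k)/C}\ \ge\ \frac{\sqrt H-1}{q}-1\ \ge\ \frac{\sqrt H}{2q}.$$

Take $w_k=\sqrt{c(G_k)/C}\,/S$. Since $S^2\le M$, we have $w_k^{-2}\le M^3\le2^{q-1}$, so Theorem 2 applies. It gives $R_{\rm MST}\ge S^2/300$. ∎

### A.2 Elementary Certificates

**Proof of Proposition 3.** For CW, list all pairs containing $a^*$ with tolerance $1$.

For $\gamma$-RST, call $y$ cheap if $c_y\le\gamma^2c_{\max}$. Start with an arm of least cost as the incumbent $x$, and proceed in three stages.

1. Scan the cheap arms $y$ in increasing order of cost. List $\{y,x\}$ with tolerance $\gamma$, and make $y$ the incumbent if $D_{y,x}\ge\gamma$.
2. While some non-cheap $y$ has $D_{y,x}\ge1$, list $\{y,x\}$ with tolerance $1$ and make $y$ the incumbent. By transitivity, no arm is promoted twice.
3. Let $f$ be the last incumbent. List $\{y,f\}$ with tolerance $1$ for all non-cheap $y$.

The price is as claimed. The list proves that each incumbent beats the previous one, so $f$ beats all earlier incumbents. It also proves $D'_{y,f}<2$ for non-cheap $y$. Every remaining $y$ has $D'_{y,x}<2\gamma$ for some incumbent $x$, whereas $D'_{y,f}>3$ would force $D'_{y,x}>3\gamma$. ∎

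From here through Section A.5, $\mathcal M=\mathrm{MST}$. The relation $D_{x,v}>0$ is a strict partial order, and we fix a ranking that extends it. Define

$$A(x,v)=\min(1,\max(0,D_{x,v})),\qquad \bar A(x,v)=A(x,v)+\mathbf 1\{x=v\},$$

$$g(x,y,v)=\bar A(x,v)-A(y,v).$$

By MST,

$$\bar A(x,v)\ge\min\big(\bar A(x,y),\bar A(y,v)\big)\quad\text{for all }x,y,v.\tag{1}$$

**Lemma 3.** *Let $x\ne y$ and $g=g(x,y,v)>0$. Listing $\{x,v\}$ and $\{y,v\}$ with tolerances at most $g/2$ proves $D'_{y,x}\le1$.*

**Proof.** Let $a=A(y,v)+g/2\in(0,1)$. The list proves $D'_{y,v}<a$, which suffices if $v=x$. If $v\ne x$, it also proves $D'_{x,v}>a$. Then $D'_{y,x}>1$ would force $D'_{y,v}>a$. ∎

**Lemma 4.** *Let $x\in S$ and $t>0$, and suppose a certificate proves $D'_{y,x}\le t$ for all $y\in S$. Let $Y$ be a set of arms for which the numbers $\hat c_y=\max(c_y,c_x)$ lie in $k$ dyadic intervals. Then we can add pairs of tolerance $1/(2k)$ and total price $O(k^2\sum_{y\in Y}\hat c_y)$ to prove, for some $f\in Y\cup\{x\}$, that $D'_{y,f}\le t+1$ for all $y\in S\cup Y$.*

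**Proof.** Split $Y$ into $Y_1,\dots,Y_k$ by increasing interval. Put $t_j=t+j/k$ and $x_0=x$. At step $j$, let $x_j$ be the highest-ranked $y\in Y_j$ with $D_{y,x_{j-1}}\ge t_j-1/(2k)$. If there is none, put $x_j=x_{j-1}$. By MST and this choice, $D_{y,x_j}<t_j-1/(2k)$ for all $y\in Y_j$.

List $\{x_j,x_{j-1}\}$ and all $\{y,x_j\}$ with $y\in Y_j$. This proves $D'_{y,x_j}\le t_j$ on $Y_j$. If $x_j\ne x_{j-1}$, it also proves $D'_{x_j,x_{j-1}}>t_{j-1}$. By MST, each earlier bound $D'_{y,x_{j-1}}\le t_{j-1}$ then implies $D'_{y,x_j}\le t_{j-1}$.

Take $f=x_k$. Both $x_{j-1}$ and $x_j$ cost at most $2\hat c_y$ for every $y\in Y_j$, which gives the price. ∎

### A.3 Short Cycles and Closed Walks

**Proof of Lemma 1.** We use induction on $s$, which is necessarily at least 2. Give every arc leaving $y$ the length $\deg(y)$, the out-degree of $y$.

Fix a vertex $x$, and let $n(t)$ count the vertices at directed distance at most $t$ from $x$. Choose an integer $t\ge0$ maximizing $n(t)-t/3$, and let $B_x$ be the ball of that radius. Comparison with radius $0$ gives $t\le3s$. Each $y\in B_x$ has at most $n(t+\deg y)-n(t)\le\deg(y)/3$ out-neighbors outside $B_x$.

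If $|B_x|\le2s/3$ for some $x$, apply induction to the digraph induced on $B_x$. It gives a cycle whose original degrees sum to at most $\frac32\cdot6|B_x|\le6s$.

Otherwise $|B_x|-1>(s-1)/2$ for every $x$. By counting ordered pairs, two distinct vertices lie in each other's balls. This gives a closed walk of length at most $6s$, which contains the required cycle. ∎

We use the following consequence. Suppose the ordered pairs of distinct elements of $[s]=\{1,\dots,s\}$ have lengths $\omega(i,j)\ge0$, and every cycle has length at least $1/2$. Then some $i$ satisfies

$$|\{j\ne i:\omega(i,j)\le r\}|\le12sr\quad\text{for all }r\ge0.\tag{2}$$

If not, each $i$ has a violating radius $r_i$. Draw arcs from $i$ to all $j\ne i$ with $\omega(i,j)\le r_i$. Then $r_i<\deg(i)/(12s)$, so Lemma 1 gives a cycle of length below $1/2$.

Now fix a nonempty set $X$ of arms, a *level* $\ell(y)\in[m]$ for each $y\in X$, and $\theta>0$. Higher levels will contain more expensive arms. For $x,y\in X$ and $Q\subseteq X$, define the *separation*

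$$\sigma_Q(x,y)=\max\Big(0,\ \max_{v\in Q:\ \ell(v)\le\ell(y)}\big[g(x,y,v)-\theta\,\mathbf 1\{\ell(v)=\ell(y)\}\big]\Big).$$

A witness on the level of $y$ may cost more than $y$. The penalty $\theta$ ensures that it is used only at low precision.

**Lemma 5.** *Let $x_0,x_1,\dots,x_n=x_0$ be arms of $Q$, not necessarily distinct, with $n\ge1$. Put $\sigma_k=\sigma_Q(x_{k-1},x_k)$. For all $\eta_1,\dots,\eta_m\ge0$,*

$$\sum_{k=1}^n(\sigma_k-\eta_{\ell(x_k)})_+\ \ge\ 1-2\sum_h\eta_h-\theta\log_2(2n).$$

**Proof.** Write $u(j,i)=1-\bar A(x_j,x_i)$ and $\Sigma(i,j)=\sum_{i<k\le j}(\sigma_k-\eta_{\ell(x_k)})_+$. By (1),

$$u(j,i)\le\max(u(j,k),u(k,i)).\tag{3}$$

If $i<k$ and $\ell(x_i)\le\ell(x_k)$, taking $v=x_i$ in the definition of $\sigma_k$ gives

$$u(k,i)\le1-A(x_k,x_i)\le u(k-1,i)+\sigma_k+\theta\,\mathbf 1\{\ell(x_i)=\ell(x_k)\}.\tag{4}$$

*Claim.* Let $i\le j$ and $\ell(x_i)<h\le m+1$. If $\ell(x_k)\ge h$ for all $i<k\le j$, then

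$$u(j,i)\le\Sigma(i,j)+2\sum_{h'\ge h}\eta_{h'}+\theta\log_2(j-i+1).$$

We use downward induction on $h$. If $h=m+1$, then $j=i$ and $u(j,i)=0$. Otherwise, let $k_1<\dots<k_p$ be the indices in $(i,j]$ of level $h$. If there are none, the claim for $h+1$ suffices. Put

$$k_0=i,\qquad N=j-i+1,\qquad K=2\sum_{h'>h}\eta_{h'}+\theta\log_2N.$$

The claim for $h+1$ gives $u(j,k_p)\le\Sigma(k_p,j)+K$ and, for $1\le a\le p$,

$$u(k_a-1,k_{a-1})\le\Sigma(k_{a-1},k_a-1)+K-\theta\log_2\frac{N}{k_a-k_{a-1}}.\tag{5}$$

Call $a$ *special* if $a=1$ or $k_a-k_{a-1}>N/2$. Let $n_a\le2$ count the special indices up to $a$. We show by induction on $a\ge0$ that

$$u(k_a,i)\le\Sigma(i,k_a)+K+n_a\eta_h.\tag{6}$$

The case $a=0$ is trivial. If $a$ is special, use (4) with $x_i$, whose level is below $h$. Together with (3), it gives

$$u(k_a,i)\le\max\big(u(k_a-1,k_{a-1}),\,u(k_{a-1},i)\big)+\sigma_{k_a}.$$

Then (6) follows from (5) and $\sigma_{k_a}\le(\sigma_{k_a}-\eta_h)_++\eta_h$.

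If $a$ is not special, use (4) with $x_{k_{a-1}}$. The last term of (5) cancels the penalty $\theta$, so $u(k_a,k_{a-1})\le\Sigma(k_{a-1},k_a)+K+\eta_h$. Then (6) follows from (3) and $n_a\ge1$.

Applying (3) to $u(j,k_p)$ and $u(k_p,i)$ proves the claim.

To finish, let $h_0$ be the lowest level on the walk. Rotate the walk so that $x_0$ is its highest-ranked arm of level $h_0$. Let $k\ge1$ be the first return to that level. Then $A(x_k,x_0)=0$, so (4) gives $1\le u(k-1,0)+\sigma_k+\theta$. Bound $u(k-1,0)$ by the claim with $h=h_0+1$. ∎

### A.4 Choosing a Candidate with Few Witnesses

Assume $m\ge4$, and set

$$\alpha=\frac1{64m},\qquad s=m^{15},\qquad\psi=s^{-4},\qquad\theta=\frac1{4\log_2(4s)}.$$

All arms in this subsection belong to $X$. A set $U$ *guards* $z$ if every $y$ with $\ell(y)<\ell(z)$ has some $v\in U$ with $\ell(v)\le\ell(y)$ and $g(z,y,v)\ge\alpha/m$. An arm $z$ *imitates $b$ at $v$* if $\ell(v)>\ell(z)$ or $A(z,v)\ge A(b,v)-\alpha$.

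**Lemma 6.** *For every arm $b$ there is a random arm $z$ with the following properties. Either $z=b$ or $\ell(z)<\ell(b)$. Some set of at most $m\lceil\psi^{-1}\ln(eL)\rceil$ arms guards $z$. For each fixed $v$, the arm $z$ imitates $b$ at $v$ with probability at least $1-\psi$.*

**Proof.** Say that $v$ *catches* $y$ if $\ell(v)\le\ell(y)$ and $A(b,v)-A(y,v)>(m-\ell(y))\alpha/m$. Start with $U=\emptyset$ and consider $h=1,\dots,\ell(b)-1$ in turn. Let $Y$ be the set of level-$h$ arms that no member of $U$ catches. If $Y$ is empty, continue. Otherwise, the minimax theorem gives one of two cases.

- Some distribution on $Y$ is caught by each fixed $v$ with probability at most $\psi$. Draw $z$ from it and stop.
- Some distribution on arms of level at most $h$ catches each $y\in Y$ with probability above $\psi$. By a union bound, some $\lceil\psi^{-1}\ln(eL)\rceil$ of these arms catch all of $Y$. Add them to $U$ and continue.

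If the process never stops, put $z=b$.

A failure to imitate $b$ at $v$ implies that $v$ catches $z$, which gives the probability bound. Every $v\in U$ satisfies $A(z,v)\ge A(b,v)-(m-\ell(z))\alpha/m$. Every $y$ with $\ell(y)<\ell(z)$ is caught by some $v\in U$, and for this $v$ we get $g(z,y,v)\ge(\ell(z)-\ell(y))\alpha/m$. So $U$ guards $z$. ∎

**Lemma 7.** *Let $\mu$ be a distribution on $X$. Suppose $\eta_h\ge1/(16m)$ for all $h$ and $\sum_h\eta_h\le1/8$. Then there are an arm $x$ and a set $Q$ of $O(m^{61}\ln(eL))$ arms such that $Q$ guards $x$ and*

$$\mu\{y:\sigma_Q(x,y)\le\eta_{\ell(y)}/2+r\}\le24r+m^{-5}\quad\text{for all }r\ge0.\tag{7}$$

**Proof.** *Step 1: witnesses for each arm $x$.* For each level $h$ and each $j\in[64m]$, take the highest-ranked $v$ of level $h$ with $\bar A(x,v)\ge j\alpha$, if there is one. These arms form a set $V_x$ of size at most $64m^2$.

Suppose $z$ imitates $b$ at every arm of $V_x$, and $\bar A(x,z)\ge\alpha$. The arm $v\in V_x$ chosen for $h=\ell(z)$ and $j=\lfloor\bar A(x,z)/\alpha\rfloor$ ranks at least as high as $z$. So $A(z,v)=0$, and therefore

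$$\ell(v)=\ell(z),\qquad\bar A(x,v)\ge\bar A(x,z)-\alpha,\qquad A(b,v)\le\alpha.\tag{8}$$

It follows that, whenever $z$ imitates $b$ at every arm of $V_x$,

$$\sigma_{\{z\}}(x,b)\le\sigma_{V_x}(x,b)+2\alpha.\tag{9}$$

This is trivial if $\bar A(x,z)<\alpha$. Note that (9) always applies to $z=b$.

Next enlarge $V_x$ to a set $Q_x$ such that, for every $v$,

$$\mu\{y:\sigma_{\{v\}}(x,y)>\sigma_{Q_x}(x,y)+2\alpha\}\le\psi.\tag{10}$$

To do so, add any violating $v$ and repeat. Each addition raises the $\mu$-mean of $\sigma_{Q_x}(x,\cdot)\in[0,1]$ by more than $2\alpha\psi$. Hence $|Q_x|=O(m^{61})$.

*Step 2: a small sample.* Draw $s$ independent pairs $(b_j,z_j)$, where $b_j\sim\mu$ and $z_j$ is obtained from $b_j$ by Lemma 6. For $i\ne j$, put

$$\omega(i,j)=\big(\sigma_{Q_{z_i}}(z_i,b_j)-\eta_{\ell(b_j)}/2\big)_+ .$$

Consider three events.

1. Each $z_j$ imitates $b_j$ at every arm of $V_{b_j}\cup\bigcup_{i\ne j}(\{b_i,z_i\}\cup V_{z_i})$.
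2. For all $i,k\ne j$ and $v\in\{b_k,z_k\}$, we have $\sigma_{\{v\}}(z_i,b_j)\le\sigma_{Q_{z_i}}(z_i,b_j)+2\alpha$.
3. For each $i$, the empirical distribution function of $(\omega(i,j))_{j\ne i}$ is uniformly within $m^{-5}$ of their common distribution function given $z_i$.

The first fails with probability at most $66m^2s^2\psi$, by Lemma 6 conditionally on $b_j$ and the other pairs. The second fails with probability at most $2s^3\psi$, by (10), since $b_j$ is independent of $(z_i,v)$. For the third, a uniform deviation above $\beta$ with $n$ independent, identically distributed samples has probability at most $2e^{-2n\beta^2}$ [15]. So it fails with probability at most $2se^{-m^5}$. These bounds sum to less than one, and we fix a sample satisfying all three events.

*Step 3: the sample has no short cycle.* Let $T$ be the set of sampled arms. For $i\ne j$,

$$\sigma_T(z_i,b_j)\le\sigma_{Q_{z_i}}(z_i,b_j)+2\alpha.\tag{11}$$

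Indeed, event 2 covers witnesses from pairs other than $j$. The witnesses $b_j$ and $z_j$ are covered by (9) and event 1.

If $z_j\ne b_j$, we also have

$$\sigma_T(b_j,z_j)\le2\alpha.\tag{12}$$

Here every eligible witness has level at most $\ell(z_j)<\ell(b_j)$, so it differs from $b_j$. Witnesses from other pairs have $g\le\alpha$ by event 1. The witness $z_j$ has $g=A(b_j,z_j)$, which is at most $2\alpha$ by (8) with $x=b=b_j$.

A cycle $i_1,\dots,i_p$ of indices gives the closed walk

$$z_{i_1},\,b_{i_2},\,z_{i_2},\,\dots,\,b_{i_1},\,z_{i_1},$$

where we omit the step from $b_j$ to $z_j$ if they are equal. It has at most $2s$ steps, so the sum in Lemma 5, with $Q=T$, is at least $1-\frac14-\frac14=\frac12$.

We have $2\alpha\le\eta_h/2$ for all $h$. By (12), each step from $b_j$ to $z_j$ contributes zero to this sum. By (11), each step from $z_i$ to $b_j$ contributes at most $\omega(i,j)$. Thus every cycle has $\omega$-length at least $1/2$.

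Choose $i$ satisfying (2), and put $x=z_i$. Event 3 and $12s/(s-1)\le24$ give (7) for $Q_x$. Let $Q$ be the union of $Q_x$ and the set guarding $x$ from Lemma 6. Adding witnesses only increases separations, so (7) still holds. ∎

### A.5 Price of the Certificate

**Proof of Theorem 3.** Rescale costs so that $\bar c=1$, and round costs below $1$ up to $1$. Rounding can only increase prices. The new costs lie in $[1,\lambda]$ and sum to at most $2L$.

Take an integer $m\ge4$ and a ratio $2\le\rho\le\sqrt m$ with $\rho^m>\lambda$; we choose them at the end. Then $1+\log_2\lambda\le m^2$. Define levels by $\rho^{\ell(y)-1}\le c_y<\rho^{\ell(y)}$, and let

$$X=\{y:\ c_y\le L/(m^{65}\ln(eL))\}.$$

Suppose first that $X$ is nonempty. Let $W_h$ be the total cost of its level-$h$ arms. Take weights $w_1,\dots,w_m\ge0$ that sum to one and are positive where $W_h>0$. Put

$$Z=\sum_{h:\,W_h>0}\frac{W_h}{w_h},\qquad\mu(y)=\frac{c_y}{w_{\ell(y)}Z},\qquad\eta_h=\frac{w_h+1/m}{16}.$$

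Let $x,Q$ be given by Lemma 7. Write $\sigma(y)=\sigma_Q(x,y)$ and $Y=\{y\in X:\sigma(y)\le\eta_{\ell(y)}/2\}$. By (7), $c(Y)\le Zm^{-5}$. The certificate has five parts.

*(i) The candidate against its witnesses.* List $\{x,v\}$ for all $v\in Q$, with tolerance $\alpha/(2m)$. The price is $O(|Q|\,m^4\max_{y\in X}c_y)=O(L)$.

*(ii) Arms $y\ne x$ in $X\setminus Y$.* Take $v$ attaining $\sigma(y)$, and list $\{y,v\}$ with tolerance $g(x,y,v)/2$. If $\ell(v)<\ell(y)$, the price is at most $8c_y/\sigma(y)^2$. Otherwise $g\ge\theta$, and the price is at most $8\rho c_y/\theta^2$. The total is $O(\Phi+\rho L\log^2m)$, where

$$\Phi=\sum_{y\in X\setminus Y}\frac{c_y}{\sigma(y)^2}=Z\sum_{y\in X\setminus Y}\mu(y)\frac{w_{\ell(y)}}{\sigma(y)^2}.$$

*(iii) Arms $y\in Y$ with $\ell(y)<\ell(x)$.* Since $Q$ guards $x$, there is $v\in Q$ with $\ell(v)\le\ell(y)$ and $g(x,y,v)\ge\alpha/m$. List $\{y,v\}$ with tolerance $\alpha/(2m)$. The total price is $O(\rho m^4c(Y))=O(Z)$.

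By Lemma 3, these three parts prove $D'_{y,x}\le1$ for all the arms treated so far.

*(iv) The rest of $Y$.* These arms satisfy $\max(c_y,c_x)\le\rho c_y$. Lemma 4, with $k\le m^2$, proves $D'_{y,x'}\le2$ for some $x'\in X$ and all $y\in X$. The price is again $O(\rho m^4c(Y))=O(Z)$.

*(v) Arms outside $X$.* They all cost more than $x'$. Their costs lie within a factor

$$m^{65}\lambda\ln(eL)/L\ \le\ m^{65}\ln(e\lambda)\ \le\ m^{67}$$

of each other, because $\lambda\le L$ and $\ln(et)/t$ decreases for $t\ge1$. Lemma 4, with $k=O(\log m)$, proves $D'_{y,f}\le3$ for some $f$ and all $y$. The price is $O(L\log^2m)$. If $X$ is empty, this part alone suffices, started from an arm of least cost.

The certificate proves that $f$ is good. Its tolerances are $\Omega(m^{-2})$, and its price is

$$O(\Phi+Z+\rho L\log^2m).$$

It remains to bound $\Phi$. On $X\setminus Y$ we have $\sigma>1/(32m)$. For $t\ge1/(32m)$, (7) gives $\mu\{\sigma\le t\}\le25t$. Integrating this bound,

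$$\sum_{y\in X\setminus Y}\frac{\mu(y)}{\sigma(y)^2}=O(m),\qquad\sum_{y\in X\setminus Y}\frac{\mu(y)}{\sigma(y)}=O(\log m).\tag{13}$$

*First choice.* Let $m\ge4$ be the least integer with $m^{m/2}>\lambda$, so that $m=O(M/\log M)$. Take $\rho=\sqrt m$ and $w_h=1/m$. Then $Z\le2mL$, and the first bound in (13) gives $\Phi=O(Z)$. The price is $O(mL)$.

*Second choice.* Take $m=M+2$, $\rho=2$ and $w_h\propto\sqrt{W_h}$. The levels are now the cost bands, and rounding has added at most $L$ to the first band. Hence $Z=(\sum_h\sqrt{W_h})^2\le4HL$. On $X\setminus Y$ we have $w_{\ell(y)}\le32\sigma(y)$, so the second bound in (13) gives $\Phi=O(Z\log m)$. The price is $O(HL\log^2M)$.

Take the cheaper certificate and undo the rescaling. ∎

### A.6 Correctness and Cost Complexity

**Proof of Theorem 4.** By Hoeffding's inequality and a union bound, all estimates in step 3 of round $r$ are within $\xi_{i,j}/4$ of the true rescaled gaps, except with conditional probability $\delta2^{-r-1}$. If they are and the test passes, then $|D_{i,j}-\tilde D_{i,j}|\le3\xi_{i,j}/4$ on every listed pair. The true matrix is in $\mathcal M$, so $f$ is good. Summing over $r$ proves correctness.

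With probability at least $3/4$, all estimates in step 1 are within $\xi/8$ of the truth. Then $\tilde{\mathbb P}$ exists, and $\tilde D$ is within $\xi/4$ of $D$. If step 3 is also accurate, the test passes. So each round stops with conditional probability at least $1/2$.

Round $r$ is therefore reached with probability at most $2^{1-r}$, and it costs

$$O\big(\epsilon^{-2}\Pi\,(r+\log(L/\delta))+(\epsilon\xi)^{-2}LC\log L\big).$$

Summing over $r$ gives the stated bound. ∎
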